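# The Price of a Timelock: Optimal Bribing Contracts in Censor-Only Blockchain Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timelock protects a transaction only if miners cannot be paid to censor it until the deadline. Analyses with far-sighted miners usually fix the form of the bribe, although a smart contract can make it depend on the entire history of the chain. We optimise over all such contracts, in the Censor-Only Blockchain Games of Avarikioti et al. Miners are risk-neutral and identifiable, and they neither fork nor post deposits.

Suppose that all information about future leaders is public and that the bribing budget is paid only on success. We prove that one explicit contract, which pays miners in diluting shares of the budget, succeeds on every leader sequence on which any contract succeeds in any Nash equilibrium. This gives the exact censoring probability for Bitcoin-style leader election. With 2% myopic hashrate, no majority miner and a 144-block timelock, the smallest budget that can succeed is about 35.25 fees. If that 2% is rational and two equal miners hold the rest, 5.88 fees succeed with certainty. For privately known schedules, with positive myopic hashrate and no off-chain communication, we give bounds that match up to constant factors independent of the timelock.

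We also treat disputes that need $\ell$ moves within $T$ blocks, with unpredictable and fully rational leaders. Against the best defence, the expected cost of censoring with probability $1/2$ is proportional to the expected number of distinct miners in $T/\ell$ blocks, provided this number and $\ell$ exceed absolute constants. A flat fee per move can be worse by an unbounded factor.

## 1. Introduction

Payment channels, atomic swaps and optimistic rollups all require an honest transaction to be confirmed before a deadline. The counterparty gains if it is not, and can share that gain with the miners. To choose a timelock, a fee or a collateral, a designer must know what such a *timelock bribe* costs.

The known answers largely concern particular bribes, such as a high fee on the conflicting transaction or a payment per censoring block [2]–[6]. An attacker with smart contracts has more options [7]. It can pay a miner according to who mined the earlier blocks, and revise that payment according to who mines the later ones. A security proof should cover all of these contracts.

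Avarikioti, Fuchsbauer, Keer, Maffei and Regen [1] provide a model in which this can be asked. Their *Censor-Only Blockchain Games* (COBGs) allow arbitrary fee functions. Leaders are *unpredictable* (U), *locally predictable* (L) or *globally predictable* (G). They solve the G-variant within one epoch. For the U-variant they give a recursion for a fixed contract, general bounds, and a solution for plain fee bribes. They leave open the censoring probability in the U- and L-variants and the comparison of all three.

The difficulty is that miners return. A miner who censors now may lead again and take the honest fee then. Every promise must therefore remain large enough at later turns, while one budget covers all promises on exponentially many leader sequences.

### 1.1. Our Contributions

Our main theorem shows that this optimisation has a greatest solution whenever information about leaders is public. A backward recursion assigns to each history a *claim* for every miner and a single *surplus*. Censoring can continue in equilibrium only where the surplus can raise the current proposers' claims to the honest fee. One contract makes it continue at all such histories.

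**Summary of Contributions.**

- We find an optimal success-contingent contract for every finite leader election process with public information (Theorem 3.3). This includes public lookahead, proposer committees in which only includers are paid, and fees that vary with the history. The upper bound holds in all Nash equilibria.
- For U-COBG, we compute the optimal censoring probability in $O(mT)$ operations for $m$ miners. We give the briber's optimal profit in closed form when it may also pay on failure (Theorem 4.1), and we identify a worst hashrate distribution without a majority miner (Corollary 4.4).
- For L-COBG within one epoch, with myopic hashrate and no off-chain communication, we prove bounds that match up to factors independent of $T$ (Theorem 4.2). Predictability never lowers the profit of a briber who may pay on failure. It can, however, lower the success probability of a fixed budget (Corollary 4.3).
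- For interactive disputes in U-COBG without myopic hashrate, we let both sides use arbitrary contracts. We give a defence that is optimal up to a constant factor once there are enough moves and miners (Theorem 4.6).

**Paper Organisation.** Section 2 defines the games, and Section 3 gives the general results. Section 4 applies them. Section 5 discusses earlier work and Section 6 concludes. The proofs are in Appendix B.

## 2. Model

### 2.1. Timelock Bribing

We use the setting of [1, Section 4.1]. The players are $M=\{0,\dots,m\}$. The rational miners $M^+=\{1,\dots,m\}$ have hashrates $0<\lambda_1\le\dots\le\lambda_m$. Player $0$ represents the myopic hashrate $\lambda_0\ge0$, and the hashrates sum to one. We write $q=1-\lambda_0$, $\lambda(S)=\sum_{j\in S}\lambda_j$ and $y^+=\max\{y,0\}$. For a non-negative vector $p$, $|p|$ is the sum of its entries.

**Definition 2.1 (Timelock game).** Let $T\ge1$. The leaders $v_0,\dots,v_T$ are drawn independently according to hashrate. A transaction $x_1$ is valid from round $0$ and pays its includer a fee, normalised to $1$. A conflicting transaction $x_2$ becomes valid in round $T$.

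- Before round $T$, a myopic leader includes $x_1$. A rational leader *moves*: it includes $x_1$ or censors it.
- In round $T$, the leader moves even if it is myopic, since either choice pays at once. It includes $x_1$, or censors it by including $x_2$.

Play ends at the first inclusion. We let $C$ be the event that $x_2$ is included.

The leader of round $t$ knows $v_0,\dots,v_t$. In U-COBG it knows nothing more, in L-COBG it also knows its own future rounds, and in G-COBG it knows the whole schedule. For L and G, this means that the timelock lies within one epoch.

**Definition 2.2 (Contracts).** A *contract* maps the schedule and the actions taken to a bounded, possibly random, payment vector $p\in\mathbb R_{\ge0}^M$. It has *budget* $\kappa\ge1$ if $|p|\le\kappa$ on $C$ and $p=0$ otherwise. Without this restriction we call it *funded*. Players maximise their expected fee plus payment.

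For $X\in\{\mathrm U,\mathrm L,\mathrm G\}$, we define two quantities:

- $P_X(\kappa)$ is the supremum of $P(C)$ over contracts with budget $\kappa$ and their Nash equilibria.
- $\Pi_X(V)$ is the supremum of $V\cdot P(C)-\mathbb E|p|$ over funded contracts and their Nash equilibria. Here $V\ge1$ is the value of success to the briber.

Budgeted contracts are the fee functions of [1] with bribe budget $\kappa$. Funded contracts also allow out-of-pocket payments for an attack that later fails.

**Remark 2.3 (Scope).** Throughout, blocks are attributable to their miners, hashrates are known, and contracts are binding. Miners do not fork or withhold blocks. Payments are non-negative, so miners post no deposits. We consider one attack at a time.

### 2.2. Public Censoring Games

The main theorem does not need independent leaders, a constant fee or a single proposer.

**Definition 2.4 (Public censoring game).** Fix constants $\gamma_k\in(0,1]$ with $\gamma_1=1$. A *public censoring game* is played on a finite rooted tree, and the current node is known to everyone.

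- An internal node $h$ has a possibly empty committee $K(h)\subseteq M$, a fee $f(h)>0$, and a distribution with full support on its children.
- At $h$, the committee members simultaneously include or censor. If $k\ge1$ members include, play ends. Each includer receives $\gamma_kf(h)$ and everyone else receives $0$. Otherwise a child is drawn with fresh randomness.
- A leaf $z$ is successful or unsuccessful. It has a pot $\kappa(z)\ge0$, which is zero if $z$ is unsuccessful. A contract distributes at most this pot, and the briber keeps the rest.

Here $C$ is the event that play reaches a successful leaf.

**Remark 2.5.** U-COBG is the case in which nodes are prefixes of the schedule, and a myopic leader before round $T$ gives an unsuccessful leaf. In G-COBG the root draws the whole schedule. A timelock that spans several epochs is covered by drawing one epoch at a time. The constants $\gamma_k$ cover evenly split fees and the conditional tips of [11], provided the lower tip is positive. L-COBG is not a public game.

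## 3. Optimal Bribes

### 3.1. Budgeted Contracts

**Definition 3.1 (Claims and surplus).** At a leaf $z$, set $a(z)=0\in\mathbb R^M$ and $s(z)=\kappa(z)$. At an internal node $h$, let $\bar a(h)$ and $\bar s(h)$ be the expectations of $a$ and $s$ at a random child. Define the *deficits*
$$d_j(h)=\big(f(h)-\bar a_j(h)\big)^+\ \text{ for }j\in K(h),\qquad d_j(h)=0\ \text{ otherwise}.$$
Call $h$ *solvent* if $|d(h)|\le\bar s(h)$, and set
$$\big(a(h),s(h)\big)=\begin{cases}\big(\bar a(h)+d(h),\ \bar s(h)-|d(h)|\big)&\text{if $h$ is solvent},\\[2pt] \big(\gamma_{|K(h)|}\,f(h)\,\mathbf 1_{K(h)},\ 0\big)&\text{otherwise}.\end{cases}$$

The claim $a_j$ is the value that miner $j$ derives from its present and future opportunities to take the honest fee. The surplus $s$ is the value that remains to be allocated.

**Definition 3.2 (Dilution contract).** The contract maintains a vector $\theta$ of shares, initially zero. When play passes a solvent node $h$ with $d(h)\ne0$, it updates
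$$\theta\ \leftarrow\ \Big(1-\frac{|d(h)|}{\bar s(h)}\Big)\theta+\frac{d(h)}{\bar s(h)}.$$
At a leaf $z$, it pays $\kappa(z)\theta$.

The update preserves $\theta\ge0$ and $|\theta|\le1$, so the budget holds on every path.

Imagine the path from the root to a leaf drawn in advance and revealed as play proceeds. Let $C^*$ be the event that all its internal nodes are solvent and its leaf is successful.

**Theorem 3.3 (B.1).** *In every public censoring game:*

1. *For every contract and every Nash equilibrium, $C\subseteq C^*$ almost surely, and the briber keeps at most $s(\mathrm{root})$ in expectation.*
2. *Under the dilution contract, censoring exactly at the solvent nodes is a subgame-perfect equilibrium. It has $C=C^*$, and the briber keeps $s(\mathrm{root})$ in expectation.*
3. *Suppose that committees have at most one member and the fee is constant. Add to the dilution contract a sufficiently small bonus $\varepsilon>0$ for each player on success. Then $C=C^*$ in every subgame-perfect equilibrium.*

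The same contract thus maximises both the success event and the briber's profit. The upper bound rests on an invariant: the equilibrium continuation payoffs $u(h)$ of any contract satisfy
$$\sum_j\big(u_j(h)-a_j(h)\big)^+\le s(h).$$
Its proof uses only deviations in which one miner includes at one node. It therefore also holds with secret offers, cheap talk or a mediator, as long as none of these predicts future draws.

For an example, take U-COBG with two equal miners, $\lambda_0=0$, $T=1$ and $\kappa=3/2$. The first leader receives all the shares. The second leader is then issued two thirds of the pot, worth $1$. The first leader ends with $3/2$ if it leads again and $1/2$ otherwise, which is $1$ on average. Censoring is certain, whereas guaranteeing each miner the fee would need a budget of $2$.

### 3.2. Funded Contracts

Without the budget restriction, the problem reduces to one of control, even when information is private. Let $B$ be the number of players who move at least once and do not include $x_1$.

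**Theorem 3.4 (B.2).** *For $X\in\{\mathrm U,\mathrm L,\mathrm G\}$,*
$$\Pi_X(V)=\max\ \mathbb E\,[V\mathbf 1_C-B],$$
*where the maximum is over all strategy profiles of variant $X$, with no equilibrium constraint. Consequently, $\Pi_{\mathrm U}(V)\le\Pi_{\mathrm L}(V)\le\Pi_{\mathrm G}(V)$.*

Each miner costs one fee, however many blocks it censors.

## 4. Case Studies

### 4.1. Leader Election

**U-COBG.** For $i,j\in M^+$, define
$$A_j(T)=\lambda_j\sum_{k=0}^{T-1}(q-\lambda_j)^k,\qquad \kappa_i(T)=\lambda_0+q^{1-T}\Big(1+\sum_{j\in M^+\setminus\{i\}}A_j(T)\Big).$$
The number $A_j(T)$ is the probability that $j$ leads one of $T$ consecutive rounds before any myopic leader appears. For fixed $\lambda_0$ it is non-decreasing in $\lambda_j$. Hence $\kappa_m(T)\le\dots\le\kappa_1(T)$. Each threshold is non-decreasing in $T$, and $\kappa_i(0)=1$.

**Theorem 4.1 (B.3).** *Set $a^0_j=\lambda_j$ for $j\in M^+$ and $s^0=\kappa-1$. For $r\ge0$, set*
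$$S^r=\{i\in M^+:a_i^r+s^r\ge1\},$$
$$a_j^{r+1}=\lambda_j+\lambda(S^r\setminus\{j\})\,a_j^r,\qquad s^{r+1}=\sum_{i\in M^+}\lambda_i\,(a_i^r+s^r-1)^+.$$
*Then*
$$P_{\mathrm U}(\kappa)=\prod_{r=0}^{T-1}\lambda(S^r),\qquad \Pi_{\mathrm U}(V)=q^{T-1}\sum_{i\in M^+}\lambda_i\big(V-\kappa_i(T)\big)^+.$$
*Moreover:*

1. *$P_{\mathrm U}(\kappa)=0$ if $\kappa<\kappa_m(T)$.*
2. *$P_{\mathrm U}(\kappa)$ takes its largest possible value $q^T$ if and only if $\kappa\ge\kappa_1(T)$.*
3. *If $\kappa\ge\kappa_1(T-1)$, then $P_{\mathrm U}(\kappa)=q^{T-1}\lambda(\{i\in M^+:\kappa_i(T)\le\kappa\})$.*

In particular, a briber without hashrate has a profitable contract if and only if $V>\kappa_m(T)$.

Consider the example of [1], with hashrates $(0.2,0.1,0.3,0.4)$ and $T=8$. Here $\kappa_1(7)\approx8.82$. The optimal censoring probability jumps from $0$ to about $0.084$, $0.147$ and $0.168$, at budgets of about $9.32$, $9.64$ and $11.00$. The plain fee bribe in [1] achieves about $0.11$ with a budget of $25$.

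**G-COBG.** Let $H$ be the event that no leader before round $T$ is myopic. Let $N$ be the number of distinct players among $v_0,\dots,v_T$. On a schedule in $H$, the backward recursion deducts one unit of surplus at each player's last round, until it meets an insolvent node. Hence
$$P_{\mathrm G}(\kappa)=P\big(H\cap\{N\le\kappa\}\big).\tag{1}$$
This recovers [1, Theorem 4.3], up to the treatment of ties.

**L-COBG.** Let $\rho_j=(q-\lambda_j)/(1-\lambda_j)$. Suppose the first leader is $j$, and exactly $n$ of the rounds $1,\dots,T-1$ are not its own. It then assigns probability $\rho_j^n$ to $H$, where $0^0=1$. Define
$$Q(y)=\sum_{j\in M^+}\sum_{n=0}^{T-1}\binom{T-1}{n}\lambda_j^{T-n}(q-\lambda_j)^n\,\mathbf 1_{\{y\rho_j^n\ge1\}}.$$
This is the probability that $H$ occurs and the first leader assigned it probability at least $1/y$.

**Theorem 4.2 (B.4).** *Suppose that $\lambda_0>0$ and that miners do not communicate off-chain. For all $T$, $\kappa\ge1$ and $\varepsilon\in(0,1)$,*
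$$(1-\varepsilon)\,Q\Big(\frac{\varepsilon\lambda_0\kappa}{2m+2}\Big)\ \le\ P_{\mathrm L}(\kappa)\ \le\ Q\Big(\frac{\kappa}{\lambda_0}\Big).$$

Up to factors independent of the timelock, only the first leader's information matters. We do not obtain an exact formula for this variant.

**Comparing the variants.** The largest value of $N$ on $H$ is $N_{\max}=\min\{T+1,\ m+\mathbf 1_{\{\lambda_0>0\}}\}$.

**Corollary 4.3 (B.5).** *Assume there is no off-chain communication.*

1. *If $1\le\kappa<\kappa_m(T)$, then $0=P_{\mathrm U}(\kappa)<\min\{P_{\mathrm L}(\kappa),P_{\mathrm G}(\kappa)\}$.*
2. *If $\kappa_1(T)\le\kappa<N_{\max}$, then $P_{\mathrm G}(\kappa)<P_{\mathrm U}(\kappa)$. This range is non-empty whenever $\lambda_0=0$ and $m\ge2$.*
3. *Fix the hashrates, with $\lambda_0>0$ and $m\ge2$, and fix $\kappa\ge2$. As $T\to\infty$, eventually $P_{\mathrm U}(\kappa)=0$, while $P_{\mathrm L}(\kappa)^{1/T}\to\lambda_m$ and $P_{\mathrm G}(\kappa)^{1/T}\to\Lambda>\lambda_m$. Here $\Lambda$ is the sum of the $\min\{m,\lfloor\kappa\rfloor\}$ largest rational hashrates.*

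Predictability has two opposing effects. It tells miners when no myopic leader is coming, which helps the briber. It also prevents the briber from averaging promises across schedules.

### 4.2. Payment Channels

A channel's parameters should be safe under every admissible hashrate distribution.

**Corollary 4.4 (B.6).** *Fix $\lambda_0<1/2$. Over all distributions with $\lambda_m\le1/2$, the smallest budget with $P_{\mathrm U}(\kappa)>0$ is*
$$\kappa_{\mathrm{wc}}=\lambda_0+q^{1-T}\big(2q-(1-2\lambda_0)2^{-T}\big).$$
*It is attained at the distribution $(\lambda_0,\ \tfrac12-\lambda_0,\ \tfrac12)$.*

For $\lambda_0=0.02$ and $T=144$, this is about $35.25$. The bound of [1] for general contracts is $q^{1-T}\approx17.98$. Their figure of about $36$ concerns plain fee bribes and uses an informal worst-case argument. Nearly all of that margin therefore survives arbitrary contracts.

**Small miners.** The margin does depend on the 2% being myopic. In [1, Remark 2.6], myopia is motivated by miners who are too small to expect another block. Such a miner can still be paid in shares. Suppose two miners hold 49% each, and the remaining 2% is divided among any number of rational miners. Since $A_j(T)\le\min\{1,\lambda_jT\}$,
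$$\kappa_1(144)\le1+2+0.02\cdot144=5.88.$$
That budget censors with certainty.

**Collateral.** In a CRAB channel [6], the punishment transaction awards a collateral $c$ to its miner. Relative to an honest closure, a cheater gains at most the capacity $v$ on success and gains nothing on failure. By Theorem 4.1, $c\ge v/\kappa_m(T)$ therefore deters a cheater without hashrate in U-COBG, whatever contract it uses. For $m$ equal miners and $\lambda_0=0$, this bound tends to $v/m$ as $T$ grows. The case $m=2$ matches the threshold $v/2$ of [6].

**A briber with hashrate.** Suppose a funded briber controls miner $k$ and can commit to that miner's actions. Appendix B.3 shows that it gains from attacking if and only if, for some $i\in M^+$,
$$V>\lambda_0+q^{1-T}\Big(1+\sum_{j\in M^+\setminus\{i,k\}}A_j(T)\Big).\tag{2}$$
With two rational miners, $\lambda_0=0.02$ and $T=144$, the threshold falls to about $18$.

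### 4.3. Interactive Disputes

A fraud proof requires several transactions in sequence. Consider unpredictable leaders, $\lambda_0=0$, and rounds $1,\dots,T$. A defender needs $\ell\le T$ moves included. Until this has happened, each leader either includes the next move or censors it. Now $C$ is the event that fewer than $\ell$ moves are included.

The defender commits to a contract that pays at most $1$ in total on every history. The briber answers with a funded contract, whose *cost* is its expected total payment. Both contracts may depend on all $T$ leaders and their actions.

When proposers consider only the current round, Berger et al. [10] show that a flat fee of $1/\ell$ per move is optimal and forces a bribe of $(T-\ell+1)/\ell$. With far-sighted miners, the relevant quantity is
$$W=\sum_{j\in M^+}\min\{1,\ \lambda_jT/\ell\}.$$
Up to a constant factor, this is the expected number of distinct leaders in $\lceil T/\ell\rceil$ rounds.

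**Definition 4.5 (Retainer contract).** Let $w_j=\min\{1,\lambda_jT/(4\ell)\}$ and $b_j=w_j+1/\ell$. The contract maintains a team, initially empty. The team is *open* while its total $w$-weight is below $1$.

While the dispute lasts, a leader is *invited* if it is not barred and either it is a member or the team is open. An invited leader who includes becomes or remains a member. An invited leader who censors loses any membership and is permanently *barred*. At the end, each member $j$ receives $b_j/3$.

The team has $w$-weight below $2$ and at most $\ell$ members, so the contract pays at most $1$.

**Theorem 4.6 (B.7).** *In the dispute game above:*

1. *For each $\varepsilon\in(0,1)$, one bribing contract of cost at most $W/\varepsilon$ gives $P(C)\ge1-\varepsilon$ against every defence, in every Nash equilibrium.*
2. *Suppose $W\ge24$. Against the retainer contract, every bribing contract has, in every Nash equilibrium, cost at least*
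$$\Big(\frac W{24}-1\Big)\Big(P(C)-e^{-\ell/4}-e^{-W/64}\Big).$$
3. *Against a flat fee of $1/\ell$ per move, a contract of cost $1+(m-1)/\ell$ has a subgame-perfect equilibrium with $P(C)=1$.*

For $\ell\ge8$ and $W\ge200$, censoring with probability $1/2$ against the best defence thus costs $\Theta(W)$. With $m$ equal miners, $\ell=m$ and $T\ge m^2$, the flat fee is defeated at a cost below $2$, while the retainer forces a cost of $\Omega(m)$. The retainer gains by offering a forfeited reward again to the next miner.

## 5. Related Work

*Timelock bribing.* Winzer et al. [2] study particular censoring contracts, including payment per block, which we adapt in Theorem 4.6(1). Later works [3]–[6] analyse bribes against HTLCs and channels. He-HTLC [8] and Rapidash [9] redesign the application to resist broader forms of collusion with miners. Our starting point is [1], from which we take the model, the three variants and the open questions. Paying each distinct leader once is the idea behind their solution of G-COBG.

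*Economic censorship resistance.* Fox et al. [11] measure censorship resistance by the cost of bribing proposers. Saraf et al. [12] compute equilibria for concurrent proposers within one block under unconditional bribes. Mouallem et al. [13] design alerting protocols for a fixed set of slashable nodes. Berger et al. [10] treat many rounds with myopic proposers. In our games, the same far-sighted miners recur at random. That predictable leaders invite bribery was already observed for consensus attacks by Bagaria et al. [14].

*Dynamic contracts.* Several of our tools have precedents in economics. Recursion on sets of continuation payoffs follows Abreu, Pearce and Stacchetti [15]. Pooling incentive constraints into one surplus constraint resembles Levin [16], and Winter [17] studies rewards for agents who act in a fixed sequence. The pruning in B.4 is related to arguments about common belief [18], [19]. Deterring bribery with a forfeitable reward goes back to Becker and Stigler [20].

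*This work.* To our knowledge, the greatest attack of Theorem 3.3, the resulting exact solution of U-COBG, the bounds for L-COBG and the $\Theta(W)$ cost of censoring disputes are new.

## 6. Conclusion

When information about leaders is public, one backward recursion decides whether any success-contingent contract can defeat a timelock, and it also produces an optimal attack. For U-COBG, the largest safe value per unit of fee is essentially the expected number of distinct miners who must be paid, divided by the probability of avoiding myopic leaders.

Three questions remain open. The first is an exact formula for $P_{\mathrm L}$. The second is the price when miners can split their identities, since our contracts rely on attributing blocks. The third is the effect of repeated attacks and forks, which lie outside our model.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\lambda_j$, $q$ | Hashrate of $j$; total rational hashrate |
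| $\kappa$, $V$ | Bribing budget; value of success |
| $C$, $H$ | Censoring succeeds; no myopic leader before round $T$ |
| $P_X$, $\Pi_X$ | Optimal censoring probability; optimal funded profit |
| $a$, $s$, $d$, $\theta$ | Claims, surplus, deficits, shares |
| $\kappa_i(T)$ | Threshold associated with first leader $i$ |
| $\ell$, $W$ | Number of dispute moves; effective number of miners |

## Appendix B. Proofs

### B.1. Proof of Theorem 3.3

By induction, $a\ge0$ and $s\ge0$ at every node. We omit the argument $h$ where it is clear.

*Part 1.* Add the briber as a further coordinate, with claim zero. It sits on no committee, and its payoff is the unspent pot, or zero if no leaf is reached. Fix a contract and a Nash equilibrium, and let $U$ be the random payoff vector.

Let $R_h$ be the event that play reaches $h$. Let $R_h^+\subseteq R_h$ be the event that, in addition, nobody includes there. When $P(R_h)>0$, put $u(h)=\mathbb E[U\mid R_h]$. The function
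$$e(u,a)=\sum_j(u_j-a_j)^+$$
is jointly convex. We prove by backward induction, over nodes with $P(R_h)>0$, that
$$e\big(u(h),a(h)\big)\le s(h),\tag{3}$$
and that an internal node is solvent whenever $P(R_h^+)>0$.

At a leaf, payoffs are non-negative and sum to the pot, so (3) holds. Now let $h$ be internal.

Suppose first that $P(R_h^+)=0$. Whenever a member censors at $h$, another member includes, almost surely. The censoring member receives zero and would receive a positive amount by including. In equilibrium, therefore, all members include almost surely. Hence $u(h)=\gamma_{|K|}f\mathbf 1_K$. This is at most $a(h)$ in every coordinate, whether or not $h$ is solvent, so (3) holds.

Suppose next that $P(R_h^+)>0$, and put $\bar u=\mathbb E[U\mid R_h^+]$. The child is drawn with fresh randomness, so $\bar u$ is the average of $u$ over the children. Convexity and the induction hypothesis give
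$$e(\bar u,\bar a)\le\bar s.$$
Let a member $j$ deviate by always including at $h$. On $R_h^+$ its payoff becomes $f$, and elsewhere its payoff does not fall. The equilibrium condition therefore gives $\bar u_j\ge f$. If $d_j>0$, this says $\bar u_j\ge\bar a_j+d_j$. Thus, in every coordinate,
$$(\bar u_j-\bar a_j)^+=(\bar u_j-\bar a_j-d_j)^++d_j.$$
Summing gives $e(\bar u,\bar a+d)+|d|\le\bar s$. So $h$ is solvent and $e(\bar u,a(h))\le s(h)$.

On $R_h\setminus R_h^+$ we have $U\le f\mathbf 1_K\le a(h)$. Hence $u(h)$ is a convex combination of $\bar u$ and a vector bounded by $a(h)$. Convexity gives (3).

Play therefore passes only solvent nodes, almost surely, which means $C\subseteq C^*$. The briber's term in (3) at the root bounds what it keeps.

*Part 2.* Let members censor at solvent nodes and include elsewhere. Let $\theta(h)$ be the shares on arrival at $h$. We claim that the miners' continuation payoffs are
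$$a(h)+s(h)\theta(h).\tag{4}$$
This is immediate at leaves and at insolvent nodes. At a solvent node, the updated shares $\theta'$ satisfy $\bar s\theta'=s\theta+d$, and they are the same for all children. By induction, the payoffs are $\bar a+\bar s\theta'=a+s\theta$. The same induction shows that the briber's continuation payoff is $s(h)(1-|\theta(h)|)$, which equals $s$ at the root.

The game is finite with observed actions, so it suffices to check one-shot deviations.

- At a solvent node, a member obtains at least $a_j\ge f$ by censoring, and $f$ by including.
- At an insolvent node with several members, the others include. Including pays a positive amount and censoring pays zero.
- At an insolvent node with one member $j$, censoring pays $\bar a_j+\bar s\theta_j\le\bar a_j+\bar s<\bar a_j+d_j=f$.

The profile is thus subgame-perfect, and $C=C^*$ by construction.

*Part 3.* Choose $\varepsilon$ smaller than $|d|-\bar s$ at every insolvent node. Let $\pi(h)$ be the probability that a random path from $h$ has only solvent internal nodes and ends in success. We show by backward induction that every subgame-perfect equilibrium has payoffs $a+s\theta+\varepsilon\pi\mathbf 1$ at $h$. Leaves and empty committees are immediate. Let $K(h)=\{j\}$.

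- If $h$ is insolvent, censoring pays at most $\bar a_j+\bar s+\varepsilon<f$, so $j$ includes.
- If $h$ is solvent and $\pi(h)>0$, censoring pays more than $f$, so $j$ censors.
- If $h$ is solvent and $\pi(h)=0$, censoring gives the vector (4). By Part 2, this is the expected payoff of a play that pays no pot, so its entries sum to at most $f$. Its $j$-th entry is at least $f$. It therefore equals $f\mathbf 1_{\{j\}}$, which is also the vector given by including.

Every node of a path in $C^*$ has $\pi>0$. Every other path meets an insolvent node or ends unsuccessfully. Hence $C=C^*$. ∎

### B.2. Proof of Theorem 3.4

Let $E_j$ be the event that $j$ moves, and $I_j\subseteq E_j$ the event that it includes $x_1$ at one of its moves. The event $E_j$ does not depend on $j$'s strategy. We ignore the fees that player $0$ collects before round $T$, as its strategy does not affect them.

By including at its first move, $j$ obtains at least $P(E_j)$. In equilibrium, therefore, $\mathbb Ep_j+P(I_j)\ge P(E_j)$. Summing over $j$ gives $\mathbb E|p|\ge\mathbb EB$, which proves the upper bound.

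Conversely, pay $p_j=\mathbf 1_{E_j\setminus I_j}$. Then $j$'s utility is $\mathbf 1_{E_j}$, whatever it does. Every profile is an equilibrium, and $|p|=B$. The indifference is inessential: a small bonus for movers who follow a given pure profile makes its outcome the only equilibrium outcome.

Finally, every U-strategy is available in L-COBG, and every L-strategy is available in G-COBG. ∎

### B.3. Proof of Theorem 4.1

*Censoring probability.* A node in round $T$ is solvent, with claims $\mathbf 1_{\{v_T\}}$ and surplus $\kappa-1$. Averaging over $v_T$ gives $a^0$ and $s^0$. We need not track the claim of player $0$, who has no earlier move.

Suppose that every node in round $T-1-r$ has averages $a^r$ and $s^r$. All claims are at most $1$, so a leader $i$ has deficit $1-a_i^r$. Its node is solvent exactly when $i\in S^r$. The leader's claim at this node is $1$. Any other rational miner $j$ has claim $a_j^r\mathbf 1_{\{i\in S^r\}}$, and the surplus is $(a_i^r+s^r-1)^+$. Averaging over the leader gives $a^{r+1}$ and $s^{r+1}$. Theorem 3.3 and the independence of leaders give the product formula.

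Suppose that $S^0=\dots=S^{r-1}=M^+$. The recursion then gives $a_j^r=A_j(r+1)$. It also multiplies $s+\sum_{j\in M^+}a_j$ by $q$ in each step, so
$$s^r+\sum_{j\in M^+}a_j^r=(\kappa-\lambda_0)q^r.$$
Hence $i\in S^r$ if and only if $\kappa\ge\kappa_i(r+1)$. Statements 2 and 3 follow by induction on $r$, using the monotonicity of the thresholds.

*Profit.* The objective $V\mathbf 1_C-B$ of Theorem 3.4 can be counted as follows: pay $1$ for each new mover, collect $1$ if a mover includes $x_1$, and collect $V$ on success. Let $\Phi_r(S)$ be the optimal remaining value with $r+1$ rounds left, when the miners in $S\subseteq M^+$ have already been paid for. Then
$$\Phi_0(S)=V-1+\lambda(S),$$
$$\Phi_{r+1}(S)=\sum_{i\in M^+}\lambda_i\Big(\max\{1,\Phi_r(S\cup\{i\})\}-\mathbf 1_{\{i\notin S\}}\Big).$$
Let $\Psi$ satisfy the same recursion with each maximum replaced by its second argument. Then $\Psi\le\Phi$, and induction gives
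$$\Psi_r(S)=(V-\lambda_0)q^r-\sum_{j\in M^+\setminus S}A_j(r+1).$$

By induction, $\Phi_r(S)$ is non-decreasing in $S$. Since $\Phi_0\le V$ and $V\ge1$,
$$\Phi_1(S)\le q(V-1)+\lambda(S)\le\Phi_0(S).$$
The recursion is monotone, so $\Phi_{r+1}\le\Phi_r$ for all $r$.

If $\Phi_r(S)>1$, it follows that $\Phi_{r'}(S')>1$ for all $r'\le r$ and $S'\supseteq S$. Every maximum used to compute $\Phi_r(S)$ then equals its second argument, so $\Phi_r(S)=\Psi_r(S)$. Together with $\Psi\le\Phi$, this gives $(\Phi-1)^+=(\Psi-1)^+$ everywhere. Therefore
$$\Pi_{\mathrm U}(V)=\Phi_T(\varnothing)=\sum_{i\in M^+}\lambda_i\big(\Psi_{T-1}(\{i\})-1\big)^+,$$
which is the stated formula.

For statement 1, suppose that $\kappa<V<\kappa_m(T)$ and $P_{\mathrm U}(\kappa)>0$. A budgeted contract would then earn at least $(V-\kappa)P_{\mathrm U}(\kappa)>0$. This contradicts $\Pi_{\mathrm U}(V)=0$.

Finally, suppose the briber controls and commits miner $k$. Applying B.2 to the other players shows that the coalition's optimal utility is
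$$\Phi_T(\{k\})=\lambda_k+\sum_{i\in M^+}\lambda_i\big(\Psi_{T-1}(\{i,k\})-1\big)^+.$$
Without an attack it earns $\lambda_k$. This proves (2). ∎

### B.4. Proof of Theorem 4.2

*Upper bound.* Fix the first leader $j\in M^+$ and the set of its rounds. Let $n$ be the number of rounds among $1,\dots,T-1$ that are not its own. It suffices to show that success requires $\kappa\rho_j^n\ge\lambda_0$. This is clear if $n=0$.

Otherwise, let $t\le T-2$ be the last round of $j$'s initial run. Suppose that $j$ censors through round $t$ with positive probability, and condition on this event. Only $j$ has moved, so the rounds it does not own still have independent leaders, each rational with probability $\rho_j$.

Its expected bribe is at most $\kappa\rho_j^n$. It can collect the fee later only if the leader of round $t+1$ is rational, which has probability $\rho_j$. Including in round $t$ would pay $1$. Hence
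$$\kappa\rho_j^n\ge1-\rho_j=\frac{\lambda_0}{1-\lambda_j}\ge\lambda_0.$$

*Lower bound.* Put $y=\varepsilon\lambda_0\kappa/(2m+2)$ and $\eta=(m+1)/\kappa$. Let $F$ be the set of schedules with $v_0\neq0$ and $y\rho_{v_0}^n\ge1$. Then
$$Q(y)=P(F\cap H)\ge P(F)/y.$$

Call $t$ a *decision round* of a schedule $v$ if $v_0,\dots,v_{\min\{t,T-1\}}$ are all rational. Its *cell* $I_t(v)$ is the set of schedules that agree with $v$ through round $t$ and give $v_t$ the same later rounds. This describes the leader's information. Note that $F$ is a union of round-$0$ cells, and that $I_T(v)=\{v\}$.

We first count cells, regarded as sets. Every cell containing $v$ is $I_t(v)$ for some decision round $t$ of $v$. Moreover, $I_t(v)=I_{t-1}(v)$ whenever $v_t=v_{t-1}$. Let $Z$ be the number of decision rounds before $T$ whose leader is not $v_0$. The decision rounds before $T$ form at most $2Z+1$ runs of equal leaders. So $v$ lies in at most $2Z+2$ cells.

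Given $I_0(v)$, each round not owned by $v_0$ is independently myopic with probability at least $\lambda_0$. Hence $\mathbb E[Z+1\mid I_0(v)]\le1/\lambda_0$, and
$$\sum_{\text{cells }I}P(F\cap I)\le\frac{2P(F)}{\lambda_0}.\tag{5}$$

Start with $\mathcal A=F\cap H$. While some cell $I$ satisfies
$$0<P(\mathcal A\cap I)<\eta P(F\cap I),$$
remove all schedules in $I$ from $\mathcal A$. Each cell is used at most once. By (5), the total probability removed is at most $2\eta yQ(y)/\lambda_0=\varepsilon Q(y)$. The final set therefore has $P(\mathcal A)\ge(1-\varepsilon)Q(y)$.

The contract pays $1/\eta$ to each of the $m+1$ players if censoring succeeds and $v\in\mathcal A$. Otherwise it pays nothing. Its budget is $\kappa$. Let each mover censor exactly when its cell meets $\mathcal A$. Then $C=\mathcal A$.

It remains to check that this is an equilibrium. Consider an information set with cell $I$.

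- If $I$ misses $\mathcal A$, no continuation earns a bribe. Including pays $1$, which is optimal.
- If $I$ meets $\mathcal A$, let $R$ be the set of schedules on which play reaches this information set. The first leader censors only on $F$, so $\mathcal A\cap I\subseteq R\subseteq F\cap I$. Following the profile pays at least $P(\mathcal A\cap I)/(\eta P(R))\ge1$ in conditional expectation. Including pays $1$.

Conditioning on the first information set at which a deviation departs from the profile shows that no deviation gains. ∎

### B.5. Proof of Corollary 4.3

In L-COBG and G-COBG, pay miner $m$ one unit on success if it leads every round. Let it censor exactly in that case, and let all other moves be inclusions. Every mover receives $1$ and cannot receive more, so this is an equilibrium. Hence $P_{\mathrm L},P_{\mathrm G}\ge\lambda_m^{T+1}$. With Theorem 4.1, this gives statement 1.

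The inequality in statement 2 follows from (1) and Theorem 4.1. If $\lambda_0=0$ and $m\ge2$, then $\kappa_1(T)=\mathbb E[N\mid v_0=1]<N_{\max}$.

For statement 3, $\lambda_0>0$ implies $\kappa_m(T)\to\infty$. It also implies $\rho_j<1$, so the values of $n$ that contribute to $Q(\kappa/\lambda_0)$ are bounded independently of $T$. Thus $\lambda_m^{T+1}\le P_{\mathrm L}\le T^{O(1)}\lambda_m^T$ for $T\ge2$. Finally, (1) and a union bound over sets of miners give $\Lambda^{T+1}\le P_{\mathrm G}\le2^m\Lambda^T$. ∎

### B.6. Proof of Corollary 4.4

The rational miners other than $m$ have total hashrate at least $\frac12-\lambda_0$. By the union bound, $\sum_{j=1}^{m-1}A_j(T)$ is at least the probability that one of them leads within $T$ rounds, before any myopic leader. That probability is at least
$$\big(\tfrac12-\lambda_0\big)\sum_{k=0}^{T-1}2^{-k}=(1-2\lambda_0)(1-2^{-T}).$$
Hence $\kappa_m(T)\ge\kappa_{\mathrm{wc}}$, and no smaller budget succeeds.

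For the distribution $(\lambda_0,\frac12-\lambda_0,\frac12)$, we have $\kappa_2(T)=\kappa_{\mathrm{wc}}$ and $A_2(T-1)\le1-2^{1-T}$. Since $2q\ge1-2\lambda_0$,
$$\kappa_1(T-1)\le\lambda_0+q^{1-T}\big(2q-2q\cdot2^{-T}\big)\le\kappa_{\mathrm{wc}}.$$
Theorem 4.1(3) now gives $P_{\mathrm U}(\kappa_{\mathrm{wc}})\ge q^{T-1}/2>0$. ∎

### B.7. Proof of Theorem 4.6

*Part 1.* If $\lambda_jT\ge\ell$, pay $j$ the amount $1/\varepsilon$ provided it never includes a move. Otherwise, pay it $1/(\varepsilon\ell)$ for each of the $T$ rounds that it leads without including a move, even after the dispute has ended. The cost is at most $W/\varepsilon$.

A miner who includes $n_j\le\ell$ moves forfeits at least $n_j/(\varepsilon\ell)$ in bribes, compared with never including. In equilibrium, its expected payment from the defender is therefore at least $\mathbb En_j/(\varepsilon\ell)$. Summing over miners gives
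$$1\ge\frac{\mathbb E\sum_jn_j}{\varepsilon\ell}\ge\frac{1-P(C)}{\varepsilon}.$$

*Part 2.* We use the Chernoff bound $P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$. It holds for sums of independent or negatively associated $[0,1]$-valued variables. When balls are thrown independently into bins, the indicators that bins are occupied are negatively associated, and so are non-negative multiples of them [21].

Let $J$ be the set of miners who are eventually barred, and write $b(J)=\sum_{j\in J}b_j$. Miner $j$ can deviate as follows: at the moment it would be barred, it includes instead, and it includes at all later turns. This earns at least $b_j/3$ on the event $\{j\in J\}$ and changes nothing elsewhere. In equilibrium, the defender pays $j$ nothing on that event. Its expected bribe is therefore at least $P(j\in J)\,b_j/3$, and
$$\text{cost}\ge\mathbb E\,b(J)/3.\tag{6}$$

Call a round of the dispute open or closed according to the state of the team at its start. Put $\tau=\lceil T/2\rceil$.

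On $C$, members lead at most $\ell-1$ rounds. Indeed, each such round is either an inclusion or the barring of a member. A barring can be charged to the inclusion by which that miner joined, which it made as a non-member.

In a closed round the team has hashrate at least $4\ell/T$, because $\lambda_j\ge4\ell w_j/T$. If $4\ell>T$, there are no closed rounds. Otherwise, count the member-led rounds among the first $\tau$ closed rounds, treating missing rounds as member-led. This count stochastically dominates a binomial variable with mean $4\ell\tau/T\ge2\ell$. Hence
$$P(C\text{ and at least }\tau\text{ closed rounds})\le e^{-\ell/4}.$$
On the rest of $C$, there are at least $T-\tau+1\ge\tau$ open rounds.

Whether a round is open is determined before its leader is drawn. The leaders of the first $\tau$ open rounds, padded with fresh draws if necessary, are thus independent and distributed by hashrate. Let $S$ be the set of these leaders, and put $\mu_j=\lambda_jT$. Then
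$$P(j\in S)\ge1-e^{-\mu_j/2}\ge\frac{\mu_j}{2+\mu_j}.$$
If $\mu_j\le\ell$, then $b_j=(4+\mu_j)/(4\ell)$, so
$$\frac{b_j\,\mu_j}{2+\mu_j}\ge\frac{\mu_j}{4\ell}.$$
The left side increases with $\mu_j$, so it is at least $1/4$ when $\mu_j\ge\ell$. Hence $\mathbb E\,b(S)\ge W/4$. Since $b_j\le2$, the Chernoff bound applied to $b(S)/2$ gives
$$P\big(b(S)<W/8\big)\le e^{-W/64}.$$

Every leader of an open round ends as a member or is barred, and the final team has $b$-weight at most $3$. Therefore $b(J)\ge W/8-3$ with probability at least $P(C)-e^{-\ell/4}-e^{-W/64}$. Substituting in (6) proves the bound.

*Part 3.* If no move is ever included, pay each miner $j$ the amount $(1+\lambda_j(\ell-1))/\ell$. Otherwise pay nothing. These payments sum to $1+(m-1)/\ell$. Let miners censor while no move has been included, and always include afterwards.

A miner who includes the first move earns $1/\ell$ at once and at most $\lambda_j(\ell-1)/\ell$ later in expectation. This does not exceed its bribe. After the first inclusion, suppose $k\ge1$ moves are outstanding and $r$ rounds follow the current one. Including pays $(1+\lambda_j\min\{k-1,r\})/\ell$. Censoring pays $\lambda_j\min\{k,r\}/\ell$, which is no larger. No one-shot deviation gains, so the profile is subgame-perfect, and it has $P(C)=1$. ∎
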